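\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\inj}[1]{\|#1\|_{\mathrm{inj}}}

\title{The Threshold for Sufficiency of the Kuhn-Tucker Conditions in Almost All Multiple-Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sum capacity of a discrete memoryless multiple-access channel (MAC) is the maximum of a nonconcave function, and the Kuhn-Tucker conditions need not identify it. We determine, up to a constant factor, how large the output alphabet must be for these conditions to be sufficient in almost all channels. Fix the number of users $N\geq2$, give each user $n$ symbols and the output $m\geq n$ symbols, and draw the channel matrix uniformly at random. The following statements hold with probability tending to one as $n\to\infty$. If $m\geq K_Nn^{N+1}$, the Kuhn-Tucker conditions have exactly one solution, and optimizing one user at a time converges to it from every starting point. If $m\leq c_Nn^{N+1}$, the mutual information has a disconnected superlevel set and non-optimal local maxima. If $m=o(n^{N+1})$, some Kuhn-Tucker point realizes at most a vanishing fraction of the optimal gain over uniform inputs. The cause is a breaking of the symmetry among the users. For $n^{j+1}\ll m\ll n^{j+2}$ and $1\leq j<N$, exactly $j$ users have optimal inputs with collision probability of order $1/n$, and every choice of these $j$ users has its own local maximum.
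\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{or} a single-user channel, an input distribution achieves capacity if and only if it satisfies the Kuhn-Tucker conditions~\cite{Gallager}. A candidate can therefore be verified locally, and local algorithms find the capacity~\cite{Arimoto,Blahut}. For a multiple-access channel (MAC) the inputs must be independent, and concavity is lost. One would like a condition on the alphabet sizes under which the local test remains valid.

In this paper we find such a condition for almost all channels and show that its order cannot be improved. Fix $N\geq2$, and consider the channel matrices with $N$ inputs of size $n$ and an output of size $m\geq n$. Measure sets of such matrices by volume. As $n\to\infty$, the fraction for which the Kuhn-Tucker conditions are sufficient tends to one if $m\geq K_Nn^{N+1}$ and to zero if $m\leq c_Nn^{N+1}$. We also describe the optimal input below the threshold. It passes through a sequence of phases, separated by the scales $m=n^2,n^3,\ldots,n^{N+1}$.

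The exponent has the following origin. Let $P$ be the joint input distribution. Up to a constant, the mutual information is a random linear function of $P$ minus a penalty close to $\|P\|^2/2$, where $\|\cdot\|$ is the Euclidean norm. On product distributions the linear term can reach the order $\|P\|\sqrt{n/m}$, so the best value of $\|P\|$ has the order $\sqrt{n/m}$. But $\|P\|\geq n^{-N/2}$. When $m\gg n^{N+1}$, this constraint holds every user near the uniform distribution. When $m\ll n^{N+1}$, some users must concentrate their distributions. The linear term still requires other users to stay spread out, and the different divisions of these roles compete.

The capacity region of the MAC is due to Ahlswede~\cite{Ahlswede} and Liao~\cite{Liao}. Watanabe and Kamoi~\cite{WK} called a MAC \emph{elementary} if no input alphabet is larger than the output alphabet. They showed that the sum capacity of any MAC is attained on an elementary sub-MAC. They further asserted that an elementary MAC has connected superlevel sets and that its Kuhn-Tucker conditions are sufficient. B\"uhler and Wunder~\cite{BW1,BW2} disproved sufficiency with a binary two-user example. Leditzky \emph{et al.}~\cite{LALS} proved that computing the capacity region to inverse-cubic precision is NP-hard. Computational approaches include an iteration of Arimoto-Blahut type~\cite{RG}, convex relaxation~\cite{Calvo}, and global search for two users~\cite{SLSS}.

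The negative results concern specially chosen channels, and they leave open whether the assertions of~\cite{WK} hold for typical ones. Our theorems show that the condition $m\geq n$ is far from enough even then, and that $m\geq K_Nn^{N+1}$ is its correct replacement.

For single-user random channels, the limit of the capacity was found by Sutter, Sutter and Lygeros~\cite{SSL}. Transitions from many stationary points to one are familiar in random quadratic optimization, both on the simplex~\cite{DO} and on the sphere~\cite{FLD}. Gaussian maxima over nonnegative unit vectors appear in~\cite{MR}. We know of no earlier result on the stationary points of a random MAC. Our tools are standard inequalities for Gaussian and empirical processes~\cite{LT}, two theorems quoted from~\cite{Sakhanenko,Rudelson}, and the deformation argument of critical point theory.

Section~\ref{S:Def} defines the random MAC, and Section~\ref{S:Main} states the three theorems. Section~\ref{S:Features} establishes the features of the random MAC on which they rest. Section~\ref{S:Small} treats the special case $m\leq n^2$. Section~\ref{S:Proof} proves the theorems, and Section~\ref{S:Concl} concludes.

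\section{Random MAC}\label{S:Def}
This section fixes the model and the notation. Logarithms are natural, and $[n]=\{1,\ldots,n\}$.

\emph{An $N$-user $(n,\ldots,n;m)$-MAC} is a matrix $W(y|x)$ with $x=(x_1,\ldots,x_N)\in[n]^N$ and $y\in[m]$. Each column $W_x=W(\cdot|x)$ is a probability vector. We always assume $N\geq2$ and $m\geq n$, so the MAC is elementary.

\emph{An input} is a tuple $p=(p_1,\ldots,p_N)$ of probability vectors on $[n]$. The set $X$ of inputs is a Cartesian product of simplices, and so is convex. The joint distribution is the tensor $P=p_1\otimes\cdots\otimes p_N$. We write $\nu$ for the uniform vector on $[n]$ and $e_i$ for the vertices of the simplex.

\emph{The mutual information} and \emph{the sum capacity} are
\[
I(p)=\sum_xP_xD(W_x\|Q),\qquad C=\max_{p\in X}I(p),
\]
where $Q=\sum_xP_xW_x$. We put $I_0=I(\nu,\ldots,\nu)$.

\emph{The Kuhn-Tucker conditions} require, for all $k$ and $i$,
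\[
\sum_{x:\,x_k=i}\ \prod_{l\neq k}p_l(x_l)\,D(W_x\|Q)\leq I(p),
\]
with equality if $p_k(i)>0$. A solution is called a \emph{Kuhn-Tucker point}. The conditions say that $I$ has no feasible direction of first-order increase, so every local maximum point satisfies them. Since $I$ is concave in each $p_k$, they hold exactly when every $p_k$ is a \emph{best response}, that is, maximizes $I$ with the other users fixed. \emph{Cyclic maximization} replaces $p_1,\ldots,p_N$ in turn by best responses, and repeats.

\emph{The superlevel set} at height $a$ is $X(a)=\{p:I(p)\geq a\}$. It \emph{splits into $r$ pieces} if it is a disjoint union of $r$ nonempty compact sets. A maximizer of $I$ on a piece is then a local maximum point in $X$.

\emph{The effective size} of $p_k$ is $1/\|p_k\|^2\in[1,n]$, the inverse of its collision probability. User $k$ is \emph{$L$-spread} if $n\|p_k\|^2<L$.

\emph{The random MAC} has independent columns, each uniform on the probability simplex. This is normalized Lebesgue measure on the set of channel matrices. Almost surely all entries are positive, so $I$ is smooth on $X$. We fix $N$, let $m=m(n)$, and let $n\to\infty$. A statement holds \emph{with high probability} (w.h.p.) if its probability tends to one. In such a statement, $o(1)$ is bounded by a deterministic null sequence, uniformly over the vectors quantified. We use the constants
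\[
\bar d=\log m-\sum_{i=2}^m\frac1i,\qquad \kappa=\sqrt{\pi^2/3-3},
\]
\[
\sigma=\frac{\kappa}{\sqrt m},\qquad \omega=\sigma\sqrt n,\qquad \Gamma=N+1.
\]

\emph{Tensors} carry the Euclidean inner product $A\cdot T$, its norm $\|\cdot\|$, and the $\ell_1$ norm $\|\cdot\|_1$. The injective norm $\inj{A}$ is the maximum of $A\cdot T$ over unit tensors of rank one.

\emph{The Gaussian width} of a compact set $B$ is $w(B)=\E\max_{T\in B}\gamma\cdot T$, where $\gamma$ has independent standard normal entries. Let $B_j$ be the set of products $v_1\otimes\cdots\otimes v_j$ of nonnegative unit vectors in $\mathbb R^n$. Put
\[
\lambda_j=w(B_j)/\sqrt n,\qquad\lambda_0=0 .
\]
These numbers depend on $n$. Proposition~\ref{P:Gauss} shows that $\sqrt{j/2}-o(1)\leq\lambda_j\leq j/\sqrt2$.

\section{Main Result}\label{S:Main}
The main theorem locates the threshold.

\begin{theorem}\label{T:Threshold}
For every $N\geq2$ there are constants $c_N,K_N>0$ such that the random MAC has the following properties w.h.p.
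\begin{enumerate}
\item[(a)] If $m\geq K_Nn^{N+1}$, there is exactly one Kuhn-Tucker point. Thus the Kuhn-Tucker conditions are necessary and sufficient for the sum capacity. Cyclic maximization converges to this point from every $p\in X$.
\item[(b)] If $n\leq m\leq c_Nn^{N+1}$, some superlevel set has at least $N$ connected components, and $I$ has at least $N-1$ local maximum points that are not optimal.
\end{enumerate}
\end{theorem}

For the random MAC both $C$ and $I_0$ equal $\bar d+o(1)$ w.h.p. The quantity at stake in the optimization is therefore the small gain $C-I_0$. Below the threshold, the Kuhn-Tucker conditions guarantee no fixed fraction of it.

\begin{theorem}\label{T:Gain}
Let $n\leq m=o(n^{N+1})$ and fix $\varepsilon>0$. Then w.h.p.\ the random MAC has $C>I_0$ and has a Kuhn-Tucker point $p$ with
\[
I(p)-I_0\leq\varepsilon\,(C-I_0).
\]
\end{theorem}

The third theorem describes the phases.

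\begin{theorem}\label{T:Phases}
Let $1\leq j\leq N-1$, $m/n^{j+1}\to\infty$ and $m/n^{j+2}\to0$. The random MAC has the following properties w.h.p.
\begin{enumerate}
\item[(a)] The sum capacity is
\begin{equation}\label{E:Cap}
C=\bar d+\bigl(\lambda_j^2+o(1)\bigr)\frac{\kappa^2n}{2m}.
\end{equation}
\item[(b)] The optimal input is unique. In it, $j$ users have effective size at least $n/L$, where $L$ depends only on $N$. The other $N-j$ users have effective size $o(n)$. The product of all the effective sizes is $(1+o(1))\,m/(\kappa^2\lambda_j^2n)$.
\item[(c)] There are at least $\binom Nj$ local maximum points lying in different components of one superlevel set. The value of each has the expansion (\ref{E:Cap}).
\end{enumerate}
\end{theorem}

For example, if $n^2\ll m\ll n^3$, then $C-\bar d$ is asymptotic to $(\pi^2/3-3)n/(4m)$ for every fixed $N\geq2$.

\section{Features of the Random MAC}\label{S:Features}
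We need seven features. Feature \emph{A} is a \emph{decomposition} of $I$ into a linear term and a penalty. Feature \emph{B} is that the linear term is nearly \emph{Gaussian}. Feature \emph{C} is that the penalty is nearly \emph{quadratic}. Feature \emph{D} is that the size of the Gaussian term is governed by the number of \emph{spread users}. Feature \emph{E} is the \emph{uniqueness} of the optimal input. The last two features separate the two sides of the threshold: \emph{F} is \emph{concavity} above it, and \emph{G} is \emph{disconnectedness} below it.

\subsection{Decomposition}
Write $\av f=m^{-1}\sum_yf(y)$. Put
\[
u_x(y)=mW(y|x)-1,\qquad u_T=\sum_xT_xu_x
\]
for any tensor $T$, and let $\psi(u)=(1+u)\log(1+u)-u$. Then $\av{u_x}=0$, and $d_x=\av{\psi(u_x)}$ is the divergence of $W_x$ from the uniform distribution. A uniform point of the simplex has mean entropy $\sum_{i=2}^m1/i$, so $\E d_x=\bar d$. With $g_x=(d_x-\bar d)/\sigma$ we have the identity
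\begin{equation}\label{E:Dec}
I(p)=\bar d+\sigma\,g\cdot P-\av{\psi(u_P)} .
\end{equation}
For $u\geq-1$,
\begin{equation}\label{E:psi}
0\leq\psi(u)\leq\min\{u^2,\ u^2/2+|u|^3/2\}.
\end{equation}
Indeed $\psi(u)\leq u^2/2$ for $u\geq0$, and $\psi(u)=\sum_{r\geq2}|u|^r/(r(r-1))$ for $u<0$.

We realize the random MAC as $W(y|x)=\xi_x(y)/(mS_x)$. Here the $\xi_x(y)$ are independent exponential variables of mean one, and $S_x=\av{\xi_x}$. The $S_x$ are independent of $W$. Let $\zeta_x(y)=\xi_x(y)-1$, so that $\E\zeta_x(y)^2=1$ and $\E\zeta_x(y)^4=9$. Since $u_x(y)=\E[\zeta_x(y)\mid W]$, Jensen's inequality gives
\begin{equation}\label{E:Jensen}
\E f(u_x(y))\leq\E f(\zeta_x(y))\quad\text{for convex }f .
\end{equation}

Fix $r\geq2$. By the Marcinkiewicz-Zygmund inequality, an average of $M$ independent centered variables with bounded $r$th moments has $L^r$ norm $O(M^{-1/2})$. Hence
\begin{equation}\label{E:uz}
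u_x(y)-\zeta_x(y)=(1-S_x)(1+u_x(y))
\end{equation}
has $L^r$ norm $O(m^{-1/2})$. Replacing $u$ by $\zeta$ shows that $\av{u_xu_{x'}}-\delta_{xx'}$ and $\av{u_x^4}-9$ obey the same bound. Taking $r$ large and using $m\geq n$, we find that w.h.p., for all $x,x'$,
\begin{equation}\label{E:Coh}
|\av{u_xu_{x'}}-\delta_{xx'}|\leq n^{-1/4},\qquad\av{u_x^4}\leq10 .
\end{equation}

\subsection{Gaussian Linear Term}
We use two standard facts~\cite{LT}. The Sudakov-Fernique inequality says that, of two centered Gaussian processes, one with smaller $L^2$ increments has a smaller expected supremum. Gaussian concentration says that $\max_{T\in B}\gamma\cdot T$ has standard deviation $O(\max_{T\in B}\|T\|)$. Part (a) of the next lemma is a form of Chevet's inequality.

\begin{lemma}\label{L:Tensor}
(a) Let $B,B'$ be compact sets of unit vectors, and let $B\otimes B'$ be the set of their products. Then $w(B\otimes B')\leq w(B)+w(B')$.

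(b) Let $(A_x)_{x\in[n]^N}$ be independent and centered, with $L^{16N}$ norms at most $\epsilon$. Then
\[
\E\max_x|A_x|\leq\epsilon n^{1/16},\qquad\E\inj A\leq3N\epsilon n^{9/16}.
\]
\end{lemma}
\begin{IEEEproof}
For unit vectors, $\|a\otimes b-a'\otimes b'\|^2\leq\|a-a'\|^2+\|b-b'\|^2$, because $(1-a\cdot a')(1-b\cdot b')\geq0$. Sudakov-Fernique gives (a). In particular $\E\inj\gamma\leq N\sqrt n$.

The first bound of (b) follows by replacing the maximum of $|A_x|^{16N}$ by the sum. Symmetrization with an independent $\gamma$ gives $\E\inj A\leq\sqrt{2\pi}\,\E\inj{(\gamma_xA_x)_x}$. Given $A$, the expectation of the last norm is at most $N\sqrt n\max_x|A_x|$, again by Sudakov-Fernique.
\end{IEEEproof}

Sakhanenko's theorem~\cite{Sakhanenko} implies the following. Let $r>2$, and let $Y_1,\ldots,Y_m$ be independent and centered with finite $r$th moments. Their sum can be coupled with a centered normal variable $G$ of the same variance so that $\E|\sum_iY_i-G|^r\leq c(r)\sum_i\E|Y_i|^r$.

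\begin{proposition}\label{P:Couple}
There is a standard Gaussian tensor $\gamma$, with each $\gamma_x$ a function of $d_x$ and of its own independent auxiliary variable, such that w.h.p.
\[
\max_x|g_x-\gamma_x|\leq n^{-1/4},\qquad\inj{g-\gamma}\leq n^{1/4},
\]
and both $\inj\gamma$ and $\inj g$ are at most $\Gamma\sqrt n$.
\end{proposition}
\begin{IEEEproof}
Drop the index $x$. Let $M=\av{\xi\log\xi}$ and $a=\E M=1-\gamma_{\rm E}$, where $\gamma_{\rm E}$ is Euler's constant. Then
\[
d=M/S-\log S=a+(M-a)-(a+1)(S-1)+R,
\]
where $R=(S-1)(a-M/S)+(S-1-\log S)$. We have
\[
|R|\leq\bigl(2(S-1)^2+|S-1|\,|M-a|\bigr)/S .
\]
Each fixed moment of $1/S$ is bounded for large $m$. Hence $R$ has $L^r$ norm $O(1/m)$, and $\bar d=a+O(1/m)$.

The linear part is the average of $m$ independent centered copies of $\xi\log\xi-(a+1)\xi$. Differentiating the gamma integral gives
\begin{align*}
\E\,\xi^2\log^2\xi&=2(a+\tfrac12)^2+\pi^2/3-5/2,\\
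\mathrm{Cov}(\xi\log\xi,\xi)&=a+1 .
\end{align*}
So each copy has variance $\pi^2/3-3=\kappa^2$.

Sakhanenko's theorem with $r=16N$ now gives a joint law of $(d_x,\gamma_x)$ under which $g_x-\gamma_x$ is centered and has $L^r$ norm $O(m^{1/r-1/2})=O(n^{-15/32})$. Generate each $\gamma_x$ from its conditional law given $d_x$. Lemma~\ref{L:Tensor}(b) and Markov's inequality give the first two bounds. Gaussian concentration gives the others.
\end{IEEEproof}

From now on $\gamma$ denotes this tensor, and we put
\[
Z(p)=\frac{\gamma\cdot P}{\sqrt n\,\|P\|},\qquad t(p)=\frac{\|P\|}{\omega}.
\]
Thus w.h.p., for all $p$, we have $|Z(p)|\leq\Gamma$ and
\begin{equation}\label{E:Lin}
\sigma\,g\cdot P=\omega^2\,t(p)\,\bigl(Z(p)+o(1)\bigr).
\end{equation}

\subsection{Quadratic Penalty}
\begin{proposition}\label{P:Penalty}
Each of the following holds w.h.p.

(a) For a given unit tensor $T$ that is a function of $\gamma$, we have $\av{u_T^2}=1+o(1)$ and $\av{u_T^4}\leq\log n$.

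(b) If $m\geq n^2$, then for all $p\in X$,
\[
\av{\psi(u_P)}\geq\Bigl(\frac12-o(1)\Bigr)\frac{\|P\|^2}{1+\|P\|\log n}.
\]

(c) If $m\geq n^{N+1}$, then for all tensors $V,V'$,
\[
\av{|u_V|}\geq\|V\|/4,
\]
\[
|\av{u_Vu_{V'}}-V\cdot V'|\leq o(1)\|V\|\,\|V'\| .
\]
\end{proposition}
\begin{IEEEproof}
(a) Condition on $\gamma$ and on the unordered entries of every column. Since $d_x$ is a symmetric function of $W_x$, the columns are then independently and uniformly permuted. In particular each $u_x(y)$ has conditional mean zero. By (\ref{E:Coh}) we may assume that $\av{u_x^2}=1+o(1)$ and $\av{u_x^4}\leq10$ for all $x$.

The variables $\av{u_xu_{x'}}$, indexed by unordered pairs $x\neq x'$, are conditionally centered and uncorrelated. Their variances are $\av{u_x^2}\av{u_{x'}^2}/(m-1)$. So $\av{u_T^2}$ has conditional mean $1+o(1)$ and variance $O(1/m)$. The conditional mean of $\av{u_T^4}$ is at most $3\max_x\av{u_x^4}\leq30$. The inequalities of Chebyshev and Markov give (a).

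For (b) and (c), let $\mathcal T$ be a set of unit tensors, and write $\|A\|_{\mathcal T}=\sup_{T\in\mathcal T}|A\cdot T|$. Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$. Replace $u$ by $\zeta$, and then apply symmetrization and contraction~\cite[Lemma~6.3, Theorem~4.12]{LT}. With independent random signs $\epsilon_y$, this gives
\begin{multline}\label{E:Emp}
\E\sup_{T\in\mathcal T}\bigl|\av{\phi(u_T)}-\E\phi(\zeta_T(1))\bigr|\\
\leq\E\|u(1)-\zeta(1)\|_{\mathcal T}+4\,\E\Bigl\|\frac1m\sum_y\epsilon_y\zeta(y)\Bigr\|_{\mathcal T}.
\end{multline}
Given the signs, both tensors on the right have independent centered entries with $L^{16N}$ norms $O(m^{-1/2})$. If $\mathcal T$ consists of the rank-one unit tensors, the right side is $O(n^{9/16}m^{-1/2})$ by Lemma~\ref{L:Tensor}(b). If $\mathcal T$ is the whole unit sphere, it is $O(n^{N/2}m^{-1/2})$. Note also that $\E\zeta_T(1)^2=1$ and $\E\zeta_T(1)^4\leq9$ for every unit $T$.

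(b) Let $K=\log n$. Define $H(u)=u^2/2$ for $|u|\leq K$ and $H(u)=K|u|-K^2/2$ otherwise. This function is $K$-Lipschitz, and $H(u)\geq u^2/2-u^4/(2K^2)$. By (\ref{E:Emp}), w.h.p.\ $\av{H(u_T)}\geq1/2-o(1)$ for all rank-one unit $T$. Comparing second derivatives in $u$ shows that
\[
\psi(su)\geq\frac{s^2H(u)}{1+Ks}\qquad(s>0,\ su\geq-1).
\]
Apply this with $s=\|P\|$ and $T=P/s$.

(c) H\"older's inequality gives $\E|\zeta_T(1)|\geq1/3$. The first bound therefore follows from (\ref{E:Emp}) with $\phi(u)=|u|$.

Rudelson's theorem~\cite{Rudelson} concerns $m$ independent copies $Y_i$ of a random vector $Y$ with $\E YY^{\tt T}=\mathrm{Id}$. It bounds the expected operator norm of $m^{-1}\sum_iY_iY_i^{\tt T}-\mathrm{Id}$ by
\[
c\,\sqrt{(\log m)/m}\ \bigl(\E\|Y\|^{\log m}\bigr)^{1/\log m},
\]
provided this is less than one. For $Y=\zeta(1)$ the bound is $O(n^{N/2}m^{-1/2}\log^{3/2}m)=o(1)$. This proves the second assertion with $\zeta$ in place of $u$. By (\ref{E:uz}) and the Cauchy-Schwarz inequality,
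\[
\av{(u_V-\zeta_V)^2}\leq\|V\|^2\sum_x(1-S_x)^2\av{(1+u_x)^2}.
\]
The sum has expectation at most $2n^N/m=o(1)$, so the assertion holds for $u$ as well.
\end{IEEEproof}

These estimates reduce $I$ to a function of $Z$ and $t$.

\begin{proposition}\label{P:Model}
Let $m\geq n^2$, and put $F(p)=Z(p)t(p)-t(p)^2/2$.

(a) W.h.p., every $p$ with $I(p)\geq\bar d$ satisfies
\[
I(p)\leq\bar d+\omega^2\bigl(F(p)+o(1)\bigr).
\]

(b) Let $p$ be a function of $\gamma$ such that $t(p)\leq\Gamma$ w.h.p. Then w.h.p.
\[
I(p)\geq\bar d+\omega^2\bigl(F(p)-o(1)\bigr).
\]
\end{proposition}
\begin{IEEEproof}
Note that $\omega\log n\to0$. If $I(p)\geq\bar d$, then (\ref{E:Dec}) and Proposition~\ref{P:Penalty}(b) give $\|P\|\leq3\Gamma\omega(1+\|P\|\log n)$. Hence $t(p)\leq4\Gamma$, and the penalty is at least $\omega^2(t(p)^2/2-o(1))$. With (\ref{E:Lin}) this proves (a). For (b), apply (\ref{E:psi}) and Proposition~\ref{P:Penalty}(a) to $T=P/\|P\|$. They bound the penalty by $(1/2+o(1))\|P\|^2$.
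\end{IEEEproof}

\subsection{Spread Users}
Let $S$ be a set of users. An \emph{$S$-tensor} is a product $v_1\otimes\cdots\otimes v_N$ of nonnegative unit vectors with $v_k=e_1$ for all $k\notin S$.

\begin{proposition}\label{P:Gauss}
(a) Fix $L\geq1$ and $0\leq j\leq N$. W.h.p., every $p$ with at most $j$ users that are $L$-spread satisfies
\[
Z(p)\leq\lambda_j+3NL^{-1/4}+o(1).
\]

(b) Let $|S|=j\geq1$ and $\varphi=\varphi(n)\in[0,\pi/2]$. There is an $S$-tensor $T$, a function of $\gamma$, such that w.h.p.
\begin{align*}
\gamma\cdot T/\sqrt n&\geq\lambda_{j-1}\cos\varphi+(\sin\varphi)/\sqrt2-o(1),\\
\|T\|_1&\leq n^{(j-1)/2}(1+\varphi\sqrt n).
\end{align*}

(c) For $1\leq j\leq N$, we have $\lambda_j\leq j/\sqrt2$ and $\lambda_j^2\geq\lambda_{j-1}^2+1/2-o(1)$. In particular, $\lambda_j\geq\lambda_{j-1}+1/(3N)$ for large $n$.
\end{proposition}
\begin{IEEEproof}
(a) If user $k$ is not $L$-spread, then $p_k/\|p_k\|$ lies in the set $B$ of unit vectors $v$ with $\|v\|_1\leq\sqrt{n/L}$. For a standard Gaussian vector $h$ and $v\in B$,
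\[
h\cdot v\leq L^{1/4}\|v\|_1+\Bigl(\sum_{i:\,|h_i|>L^{1/4}}h_i^2\Bigr)^{1/2}.
\]
Since $\E h_i^4=3$, we get $w(B)\leq(1+\sqrt3)L^{-1/4}\sqrt n$. After a permutation of the users, $P/\|P\|$ lies in $B_j\otimes B^{\otimes(N-j)}$. Lemma~\ref{L:Tensor}(a) and Gaussian concentration finish the proof.

(b) Take $S=\{1,\ldots,j\}$. Choose $T'\in B_{j-1}$ to maximize $\gamma\cdot(T'\otimes e_1\otimes\cdots\otimes e_1)$, with $T'=1$ if $j=1$. The maximum is $(\lambda_{j-1}+o(1))\sqrt n$ w.h.p. Put $h_1=0$ and
\[
h_i=\gamma\cdot(T'\otimes e_i\otimes e_1\otimes\cdots\otimes e_1),\qquad2\leq i\leq n .
\]
Since $T'$ depends only on entries with $x_j=1$, these $n-1$ variables are independent and standard normal. So the positive part $h_+$ has norm $(1+o(1))\sqrt{n/2}$ w.h.p. Give user $j$ the vector $e_1\cos\varphi+(h_+/\|h_+\|)\sin\varphi$. Both bounds follow.

(c) We have $w(B_1)\leq\E\|h_+\|\leq\sqrt{n/2}$ for a standard Gaussian vector $h$. Lemma~\ref{L:Tensor}(a) gives the upper bound. The maximum of $\gamma\cdot T$ over all $S$-tensors is $(\lambda_j+o(1))\sqrt n$ w.h.p. So (b), with the best $\varphi$, gives the lower bound. The last claim follows from $\lambda_j+\lambda_{j-1}\leq\sqrt2N$.
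\end{IEEEproof}

Thus more spread users allow a larger $Z$. On the other hand, too many spread users force $t$ to be small. If $j+1$ users satisfy $n\|p_k\|^2\leq L$, then
\begin{equation}\label{E:tsmall}
t(p)\leq\frac{(L/n)^{(j+1)/2}}{\omega}=\frac{L^{(j+1)/2}}{\kappa}\sqrt{\frac m{n^{j+2}}}.
\end{equation}

\subsection{Uniqueness of the Optimal Input}
\begin{proposition}\label{P:Unique}
If $n\geq2$ and $m\geq3$, the optimal input of the random MAC is almost surely unique.
\end{proposition}
\begin{IEEEproof}
Let $\Lambda_x$ be the class of the vector $\log W_x$ in $\mathbb R^m$ modulo constant vectors. Almost surely these points are distinct and no three are collinear. Mutual information is convex in $W$. Hence $C$ is convex in $W$, and so is almost surely differentiable at $W$.

Suppose that $P\neq P'$ are both optimal. Let $q,q'$ be the classes of the logarithms of their output distributions. The gradients of the two mutual informations with respect to $W$ both equal that of $C$. Therefore
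\[
P_x(\Lambda_x-q)=P'_x(\Lambda_x-q')\quad\text{for all }x.
\]
If $q=q'$, then $\Lambda_x=q$ wherever $P_x\neq P'_x$. There are at least two such $x$, which is impossible.

If $q\neq q'$, then $\Lambda_x$ lies on the line through $q$ and $q'$ whenever $P_x+P'_x>0$. So the two supports together contain at most two tuples. Since $C>0$, both supports equal the same pair. As $P$ is a product, the two tuples differ in one coordinate only. Thus $(P+P')/2$ is a product distribution. Its mutual information exceeds $C$ by strict concavity of the output entropy, a contradiction.
\end{IEEEproof}

\subsection{Concavity}
Put $\eta=1/(500N)$ and $K_N=(20\Gamma\kappa/\eta)^2$, and define the convex set
\[
X_0=\{p\in X:\ \sqrt n\,\|p_k-\nu\|\leq\eta\text{ for all }k\}.
\]

\begin{proposition}\label{P:Concave}
Let $m\geq K_Nn^{N+1}$. Then w.h.p.\ every best response $p_k$ satisfies $\sqrt n\|p_k-\nu\|\leq\eta$, whatever the other users do, and $I$ is strictly concave on $X_0$.
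\end{proposition}
\begin{IEEEproof}
Every joint distribution $P$ has $\|P\|\geq n^{-N/2}$. So Proposition~\ref{P:Couple} gives, for all $P$ and all rank-one $T$,
\begin{equation}\label{E:Weak}
\sigma|g\cdot T|\leq\Gamma\omega\|T\|\leq(\eta/20)\,\|T\|\,\|P\| .
\end{equation}

\emph{Step 1: linearizing the logarithm.} Let $\ell(u)=u-\log(1+u)$, a nonnegative convex function. Fix $\eta'\in(0,1/6]$. We claim that w.h.p.
\begin{equation}\label{E:ell}
\av{\ell(u_P)^2}^{1/2}\leq5\eta'\|P\|
\end{equation}
for every $p$ such that $\sqrt n\|p_k-\nu\|\leq\eta'$ for at least one $k$.

A \emph{line} is a set of $n$ tuples $x$ that agree outside one coordinate. Call $y$ \emph{good} if, on every line, the values $u_x(y)$ have average at most $\eta'$ in absolute value and mean square at most $4$. These values are independent and centered, with variance at most one and bounded moments. Hence a given $y$ is bad with probability $O(n^{-r})$ for every fixed $r$.

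For good $y$, write $p_k=\nu+(p_k-\nu)$ and apply Cauchy-Schwarz on each line in direction $k$. This gives $|u_P(y)|\leq3\eta'$, and so $\ell(u_P(y))\leq3\eta'|u_P(y)|$. By Proposition~\ref{P:Penalty}(c), the good $y$ contribute at most $4\eta'\|P\|$ to (\ref{E:ell}).

For bad $y$, use $\ell(u_P)^2\leq\sum_x\ell(u_x)^2$. By (\ref{E:Jensen}), $\E\,\ell(u_x(y))^4$ is bounded. Cauchy-Schwarz then shows that $\av{1_{\rm bad}\sum_x\ell(u_x)^2}$ has expectation $o(n^{-N})$. So w.h.p.\ it is at most $\eta'^2\|P\|^2$ for all $P$. This proves (\ref{E:ell}).

\emph{Step 2: best responses.} Let $p_k$ be a best response in $p$. Let $R$ be the joint distribution obtained by replacing $p_k$ with $\nu$, and put $V=P-R$. Then $V$ has rank at most one, $V\cdot R=0$, and $\|V\|/\|R\|=\sqrt n\|p_k-\nu\|$. Moving $p_k$ toward $\nu$ does not increase $I$, so (\ref{E:Dec}) gives
\[
\av{u_V\log(1+u_P)}\leq\sigma\,g\cdot V .
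\]
Pinsker's inequality, applied in both directions to the two output distributions, gives
\[
\Bigl\langle u_V\log\frac{1+u_P}{1+u_R}\Bigr\rangle\geq\av{|u_V|}^2\geq\frac{\|V\|^2}{16}.
\]
The bound (\ref{E:ell}) applies to $R$ with every fixed $\eta'$. With Proposition~\ref{P:Penalty}(c), it yields
\[
\av{u_V\log(1+u_R)}=\av{u_V(u_R-\ell(u_R))}=o(1)\|V\|\,\|R\| .
\]
Combining these three relations with (\ref{E:Weak}), we get $\|V\|/\|R\|\leq16\eta/20+o(1)\leq\eta$.

\emph{Step 3: the second derivative.} Let $p\in X_0$. Consider a nonzero direction $(v_1,\ldots,v_N)$ in which each $v_k$ has sum zero, and denote derivatives along it by dots. Put
\[
\tau_k=\frac{\|v_k\|}{\|p_k\|},\qquad\tau^2=\sum_k\tau_k^2,\qquad b_k=\frac{v_k\cdot p_k}{\|p_k\|^2}.
\]
Since $v_k\cdot\nu=0$, we have $|b_k|\leq\eta\tau_k$. Consequently
\begin{align*}
\|\dot P\|^2&=\|P\|^2\Bigl(\tau^2+\sum_{k\neq l}b_kb_l\Bigr)\geq(1-\eta^2)\tau^2\|P\|^2,\\
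|\ddot P\cdot P|&=\|P\|^2\Bigl|\sum_{k\neq l}b_kb_l\Bigr|\leq N\eta^2\tau^2\|P\|^2 .
\end{align*}
Moreover, $\ddot P$ is a sum of rank-one tensors whose norms add up to at most $N\tau^2\|P\|$. Differentiating (\ref{E:Dec}) twice gives
\begin{equation}\label{E:Hess}
\ddot I=\sigma g\cdot\ddot P-\Bigl\langle\frac{u_{\dot P}^2}{1+u_P}\Bigr\rangle-\av{u_{\ddot P}u_P}+\av{u_{\ddot P}\,\ell(u_P)} .
\end{equation}
By Cauchy-Schwarz, $\av{u_{\dot P}^2/(1+u_P)}\geq\av{|u_{\dot P}|}^2\geq\|\dot P\|^2/16$. Bound the other three terms by (\ref{E:Weak}), Proposition~\ref{P:Penalty}(c), and (\ref{E:ell}) with $\eta'=\eta$. The result is
\[
\frac{\ddot I}{\tau^2\|P\|^2}\leq\frac{N\eta}{20}-\frac{1-\eta^2}{16}+N\eta^2+10N\eta+o(1),
\]
which is less than $-1/30$ for large $n$.
\end{IEEEproof}

\subsection{Disconnectedness}
\begin{proposition}\label{P:Split}
Fix $1\leq j\leq N-1$ and $\delta\in(0,1]$, and put $L=(12N/\delta)^4$. There is $\mu_0=\mu_0(N,\delta)>0$ with the following property.

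Let $m\geq n^2$ and $\mu=m/n^{j+2}\leq\mu_0$. Let $z=z(n)$ satisfy $\lambda_{j-1}+\delta\leq z\leq\Gamma$. Suppose that for each set $S$ of $j$ users there is an $S$-tensor $T_S$, a function of $\gamma$, such that w.h.p.
\begin{equation}\label{E:Hyp}
\gamma\cdot T_S\geq(z-o(1))\sqrt n,\qquad\omega z\|T_S\|_1\leq1 .
\end{equation}
Then w.h.p.\ the set $A=X\bigl(\bar d+\omega^2(z-\delta/2)^2/2\bigr)$ splits into $\binom Nj$ pieces $A_S$. On $A_S$ the $L$-spread users are exactly those of $S$, and $t(p)\geq\delta^2/(9\Gamma)$. Moreover
\begin{equation}\label{E:Piece}
\max_{A_S}I\geq\bar d+\omega^2\bigl(z^2/2-O(\sqrt\mu)-o(1)\bigr),
\end{equation}
where the implied constant depends only on $N$ and $\delta$.
\end{proposition}
\begin{IEEEproof}
Let $p\in A$. Proposition~\ref{P:Model}(a) gives
\[
F(p)\geq(z-\delta/2)^2/2-o(1)\geq\delta^2/9 .
\]
Hence $Z(p)>0$. Since $F\leq Z^2/2$ and $F\leq\Gamma t$, it follows that
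\[
Z(p)\geq\lambda_{j-1}+\delta/2-o(1),\qquad t(p)\geq\delta^2/(9\Gamma).
\]
We have $3NL^{-1/4}=\delta/4$. So the first inequality and Proposition~\ref{P:Gauss}(a) show that at least $j$ users have $n\|p_k\|^2<L$. For small $\mu_0$, the second inequality and (\ref{E:tsmall}) show that at most $j$ users have $n\|p_k\|^2\leq L$. The set of $L$-spread users therefore has size $j$ and is locally constant on $A$. This partitions $A$ into compact sets $A_S$.

It remains to construct a point of $A_S$ that gives (\ref{E:Piece}). Write $T_S=v_1\otimes\cdots\otimes v_N$, and put $p_k=v_k/\|v_k\|_1$ for $k\in S$. All these users are $L$-spread. Otherwise the input with joint distribution $T_S/\|T_S\|_1$ would have at most $j-1$ such users, and (\ref{E:Hyp}) would contradict Proposition~\ref{P:Gauss}(a). Hence $\|T_S\|_1\geq(n/L)^{j/2}$.

Define $a>0$ by $a^{N-j}=\omega z\|T_S\|_1$. Then $a\leq1$, and
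\[
a\sqrt n\geq a^{N-j}\sqrt n\geq\kappa\delta L^{-j/2}\mu^{-1/2}.
\]
For small $\mu_0$ the right side exceeds one. So there is $\theta\in[0,1]$ such that $\theta e_1+(1-\theta)\nu$ has norm $a$. Give this distribution to every user outside $S$. The resulting input has $\|P\|=a^{N-j}/\|T_S\|_1$, that is, $t(p)=z$.

For $k\notin S$, the unit vector $p_k/a$ is within $1/(a\sqrt n)$ of a nonnegative multiple of $e_1$. It is therefore within $2/(a\sqrt n)=O(\sqrt\mu)$ of $e_1$. Changing one factor at a time and using $\inj\gamma\leq\Gamma\sqrt n$, we get $Z(p)\geq z-O(\sqrt\mu)-o(1)$. By Proposition~\ref{P:Model}(b), $I(p)$ is at least the right side of (\ref{E:Piece}).

Finally, $z^2/2-(z-\delta/2)^2/2\geq3\delta^2/8$. So $p\in A$ when $\mu_0$ is small, and then $p\in A_S$.
\end{IEEEproof}

\section{MAC with a Small Output Alphabet}\label{S:Small}
Proposition~\ref{P:Model} assumes $m\geq n^2$. For smaller $m$ we separate the superlevel set directly. Put $\rho=\kappa/24$.

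\begin{lemma}\label{L:Small}
Let $n\leq m\leq n^2$, and fix $\varepsilon\in(0,\rho/2]$. Then w.h.p.\ $C\geq\bar d+\rho\sigma/2$, and $X(\bar d+\varepsilon\sigma)$ splits into $N$ pieces.
\end{lemma}
\begin{IEEEproof}
Let $\tau=1/\log n$. We exclude two kinds of input from the superlevel set.

First, fix two users, and consider the inputs in which both have norm at most $\tau$. For two such inputs, changing one factor at a time gives
\[
\|P-P'\|^2\leq N\tau^2\sum_k\|p_k-p'_k\|^2 .
\]
By Sudakov-Fernique, the expected maximum of $\gamma\cdot P$ over these inputs is at most $N^{3/2}\tau\sqrt{2\log n}=o(1)$. The maximum has standard deviation $O(\tau^2)$. Also $|(g-\gamma)\cdot P|\leq n^{-1/4}$. So w.h.p.\ all these inputs have $I(p)\leq\bar d+o(\sigma)$.

Second, suppose that all users have norm at least $\tau$. Since $\max_ip_k(i)\geq\|p_k\|^2$, some $x$ has $P_x\geq\tau^{2N}$. By (\ref{E:Coh}), $\av{u_xu_P}\geq\tau^{2N}-n^{-1/4}$. There are at most $n^{N+2}$ variables $u_{x'}(y)$, and their moments are bounded. So w.h.p.\ all are at most $n^{1/20}$ in absolute value. It follows that $\av{|u_P|}\geq n^{-1/10}$, and Pinsker's inequality gives $\av{\psi(u_P)}\geq n^{-1/5}/2$. But w.h.p.\ $\sigma\max_xg_x\leq n^{-1/2}\log n$. Hence $I(p)<\bar d$.

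Thus, at every point of $X(\bar d+\varepsilon\sigma)$, one user has norm less than $\tau$ and all others have norm greater than $\tau$. The identity of that user is locally constant. We show that each user $k$ occurs.

Give the other users fixed distributions whose norms have product $\rho$. Let $\rho h_i$ be the value of $\gamma\cdot P$ when $p_k=e_i$. The $h_i$ are independent and standard normal. Now let $p_k$ be uniform on $\{i:h_i>0\}$. W.h.p.\ $\|p_k\|^2\leq3/n<\tau^2$, and
\[
g\cdot P=\bigl(\sqrt{2/\pi}+o(1)\bigr)\rho\geq3\rho/4 .
\]
By (\ref{E:psi}) and Proposition~\ref{P:Penalty}(a), the penalty is at most $2\|P\|^2\leq6\rho^2/n$. Since $\sigma\geq\kappa/n$, this is at most $\rho\sigma/4$. So $I(p)\geq\bar d+\rho\sigma/2$.
\end{IEEEproof}

\section{Proofs of Theorems \ref{T:Threshold}--\ref{T:Phases}}\label{S:Proof}

\subsection{Proof of Theorem~\ref{T:Threshold}}
(a) By Proposition~\ref{P:Concave}, every Kuhn-Tucker point lies in $X_0$. It then maximizes the strictly concave function $I$ on this convex set. So there is at most one Kuhn-Tucker point, and any optimal input is one.

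If only one user moves, then $\ddot P=0$ in (\ref{E:Hess}). By Proposition~\ref{P:Penalty}(c), $I$ is therefore strictly concave in each $p_k$ on all of $X$. Hence best responses are unique and depend continuously on the other users. One cycle of maximizations is thus a continuous map $\Psi$ with $I(\Psi p)\geq I(p)$, and equality holds only at the Kuhn-Tucker point. Every limit point of an orbit of $\Psi$ gives equality, so the orbit converges to that point.

(b) Fix $1\leq j\leq N-1$ and $b>0$, and let $m\geq\max\{n^2,bn^{j+1}\}$. Apply Proposition~\ref{P:Gauss}(b) with
\[
\varphi=\min\Bigl\{\frac1{4N},\frac{\sqrt b}{2\kappa\Gamma}\Bigr\},\qquad z=\lambda_{j-1}\cos\varphi+\frac{\sin\varphi}{\sqrt2}.
\]
Then $\lambda_{j-1}+\varphi/2\leq z\leq\Gamma$. For large $n$,
\[
\omega z\|T_S\|_1\leq\kappa\Gamma b^{-1/2}(\varphi+n^{-1/2})\leq1 .
\]
So Proposition~\ref{P:Split} applies with $\delta=\varphi/2$. It gives $b'=b'(N,b)>0$ such that, if also $m\leq b'n^{j+2}$, then w.h.p.\ a superlevel set splits into $\binom Nj\geq N$ pieces.

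Put $b_1=1$, $b_{j+1}=b'(N,b_j)$ and $c_N=b_N$. The intervals $[b_jn^{j+1},b_{j+1}n^{j+2}]$, together with the interval $[n,n^2]$ of Lemma~\ref{L:Small}, cover $[n,c_Nn^{N+1}]$. Each piece contains a local maximum point. By Proposition~\ref{P:Unique}, at most one of these points is optimal.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{T:Gain}}
We use the following form of the deformation lemma.

\begin{lemma}\label{L:Deform}
Let $W$ have positive entries. If no Kuhn-Tucker point has $I(p)\leq a$, then $X(a)$ is contractible.
\end{lemma}
\begin{IEEEproof}
Let $M>0$ be a Lipschitz constant of $\nabla I$ on $X$. Let $\Phi(p)$ be the Euclidean projection of $p+\nabla I(p)/M$ onto $X$, and put $v=\Phi(p)-p$. The map $\Phi$ is continuous, and $v=0$ exactly at the Kuhn-Tucker points. Also $\nabla I(p)\cdot v\geq M\|v\|^2$, so
\[
I(p+sv)\geq I(p)+sM\|v\|^2/2,\qquad0\leq s\leq1 .
\]
On the compact set $\{I\leq a\}$, the map $\Phi$ therefore increases $I$ by at least a fixed positive amount. Hence some iterate $\Phi^r$ maps $X$ into $X(a)$. By the same inequality, the restriction of $\Phi^r$ to $X(a)$ is homotopic to the identity within $X(a)$. This restriction factors through the convex set $X$, so it is also homotopic to a constant.
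\end{IEEEproof}

It suffices to prove the theorem along some subsequence of any given subsequence. We may therefore assume one of two cases:
\begin{enumerate}
\item[(i)] $n\leq m\leq n^2$;
\item[(ii)] $m\geq n^2$ and $bn^{j+1}\leq m=o(n^{j+2})$, for fixed $b>0$ and $1\leq j\leq N-1$.
\end{enumerate}
Put $G=\sigma$ in case (i) and $G=\omega^2$ in case (ii). By (\ref{E:Dec}) and Propositions~\ref{P:Couple} and~\ref{P:Penalty}(a), w.h.p.
\[
|I_0-\bar d|\leq\Gamma\omega n^{-N/2}+2n^{-N}=o(G).
\]
We shall find $c>0$ such that, for each fixed $\varepsilon'\in(0,c]$, w.h.p.\ $C\geq\bar d+cG$ and $A=X(\bar d+\varepsilon'G)$ is not contractible. Lemma~\ref{L:Deform} then gives a Kuhn-Tucker point of value at most $\bar d+\varepsilon'G$. Taking $\varepsilon'<c\varepsilon$ proves the theorem. In case (i), Lemma~\ref{L:Small} provides $c=\rho/2$.

Consider case (ii). Let $\Sigma$ be the set of probability vectors on $[N]$ with at most $j$ nonzero entries. It is the $(j-1)$-skeleton of an $(N-1)$-simplex. Since $j\leq N-1$, it has nonzero reduced homology in degree $j-1$. We construct maps $f:A\to\Sigma$ and $\chi:\Sigma\to A$ such that $f\circ\chi$ is homotopic to the identity. This shows that $A$ is not contractible.

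\emph{The map $f$.} By Proposition~\ref{P:Model}(a), every $p\in A$ has $Z(p)\geq\sqrt{\varepsilon'}$ and $t(p)\geq\varepsilon'/(2\Gamma)$. Fix $L$ with $3NL^{-1/4}\leq\sqrt{\varepsilon'}/2$. By Proposition~\ref{P:Gauss}(a), at least one user is $L$-spread. By (\ref{E:tsmall}), at most $j$ users are. Let $f(p)$ be the probability vector whose $k$th entry is proportional to $(L-n\|p_k\|^2)_+$. This defines a continuous map $A\to\Sigma$.

\emph{The map $\chi$.} For $i\geq2$, let $h^k_i$ be the entry of $\gamma$ with $x_k=i$ and all other coordinates equal to $1$. Put $h^k_1=0$ and $\hat h^k=h^k_+/\|h^k_+\|$. Fix
\[
t_0=\min\bigl\{9^{-N}/25,\ \sqrt b/(2\kappa)\bigr\}.
\]
For $\alpha\in\Sigma$, put
\[
v_k=e_1+\alpha_k\hat h^k+\theta\sqrt n\,\nu ,
\]
where $\theta\geq0$ is defined by $\prod_k\|v_k\|_1=1/(\omega t_0)$. At $\theta=0$ this product is at most $(1+\sqrt n)^j\leq2n^{j/2}\leq1/(\omega t_0)$. It increases strictly and without bound in $\theta$. So $\theta$ exists and is continuous in $\alpha$. Moreover $(\theta\sqrt n)^N\leq1/(\omega t_0)$ and $m=o(n^{N+1})$, so $\theta\to0$ uniformly in $\alpha$.

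Let $\chi(\alpha)$ be the input with $p_k=v_k/\|v_k\|_1$. Its joint distribution is $P=\omega t_0\,v_1\otimes\cdots\otimes v_N$. Expand $v_1\otimes\cdots\otimes v_N$ into $3^N$ unit tensors, with coefficients in $[0,1]$. These tensors are functions of $\gamma$ and do not depend on $\alpha$. Their contributions to $\gamma\cdot(v_1\otimes\cdots\otimes v_N)$ are w.h.p.\ as follows.
\begin{itemize}
\item The terms containing $\theta$ contribute $o(\sqrt n)$, since $\inj\gamma\leq\Gamma\sqrt n$.
\item The other terms with exactly one factor $\hat h^k$ contribute $\sum_k\alpha_k\|h^k_+\|=(1+o(1))\sqrt{n/2}$.
\item Each remaining tensor is supported on entries of $\gamma$ that are independent of all the $h^k$. Its inner product with $\gamma$ is standard normal, and so is $o(\sqrt n)$.
\end{itemize}
Proposition~\ref{P:Penalty}(a) and the triangle inequality give $\av{u_P^2}\leq(2\cdot3^N\omega t_0)^2$. Therefore, for all $\alpha\in\Sigma$,
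\[
I(\chi(\alpha))-\bar d\geq\omega^2t_0\Bigl(\frac1{\sqrt2}-4\cdot9^Nt_0-o(1)\Bigr)\geq\frac{\omega^2t_0}2 .
\]
Take $c=t_0/2$. Then $C\geq\bar d+cG$, and $\chi$ maps $\Sigma$ into $A$.

If $\alpha_k=0$, then $\|p_k\|\geq1/(1+\theta\sqrt n)$, so user $k$ is not $L$-spread for large $n$. Hence the support of $f(\chi(\alpha))$ is contained in that of $\alpha$. The segment between these two vectors stays in $\Sigma$ and gives the required homotopy.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{T:Phases}}
Take $z=\lambda_j$ and $\delta=1/(3N)$, as Proposition~\ref{P:Gauss}(c) permits. Let $T_S$ maximize $\gamma\cdot T$ over the $S$-tensors. Gaussian concentration gives the first condition in (\ref{E:Hyp}). The second holds because $\omega\|T_S\|_1\leq\kappa\sqrt{n^{j+1}/m}\to0$. Since $\mu\to0$, Proposition~\ref{P:Split} gives $\binom Nj$ pieces. Each contains a local maximum point of value at least $\bar d+\omega^2(\lambda_j^2/2-o(1))$.

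The optimal input $p$ is unique by Proposition~\ref{P:Unique}, and it lies in some piece $A_S$. The users of $S$ are $L$-spread, with $L=(36N^2)^4$. For $k\notin S$,
\[
\omega\delta^2/(9\Gamma)\leq\|P\|\leq(L/n)^{j/2}\|p_k\| .
\]
So user $k$ has effective size $O(m/n^{j+1})=o(n)$. Proposition~\ref{P:Gauss}(a) now applies with an arbitrarily large constant in place of $L$, and gives $Z(p)\leq\lambda_j+o(1)$. Also $Z(p)>0$. By Proposition~\ref{P:Model}(a),
\begin{align*}
\frac{\lambda_j^2}2-o(1)&\leq\frac{C-\bar d}{\omega^2}\\
&\leq\frac{Z(p)^2}2-\frac{(t(p)-Z(p))^2}2+o(1).
\end{align*}
This proves (a) and (c). It also forces $Z(p)=\lambda_j+o(1)$ and $t(p)=\lambda_j+o(1)$. The product of the effective sizes is $1/(\omega t(p))^2$, which completes (b).\hfill$\blacksquare$

\section{Conclusions}\label{S:Concl}
The two properties proposed in~\cite{WK}, connected superlevel sets and sufficient Kuhn-Tucker conditions, both hold for almost all $(n,\ldots,n;m)$-MACs when $m\geq K_Nn^{N+1}$. Connectedness follows here from Theorem~\ref{T:Threshold}(a) and Lemma~\ref{L:Deform}. In this range the sum capacity is the maximum of a concave function on the explicit convex set $X_0$. Both properties fail for almost all channels when $n\leq m\leq c_Nn^{N+1}$, although all these channels are elementary. The failure has a concrete cause: a good input gives the users different roles, and the roles cannot be exchanged continuously without a loss of rate.

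The results concern the sum rate, equal input alphabets, a fixed number of users, and the uniform measure on channel matrices. We have not optimized $c_N$ and $K_N$, and we do not know whether the transition occurs at a single value of $m/n^{N+1}$. The corresponding thresholds for unequal alphabets and for weighted sums of rates also remain open.

\end{document}
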